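# CHATTERING RANK OF OPTIMAL CONTROLS FOR POLYHEDRAL SWEEPING PROCESSES WITH STATE-INDEPENDENT PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary optimality conditions for polyhedral sweeping processes have been derived under the hypothesis that the optimal control has bounded variation. We determine what regularity is actually available in Mayer problems with the dynamics $\dot x\in -N(x;C)+u$, $u\in U$. For every full-dimensional convex polyhedron $C\subset\mathbb R^n$ and every compact $U$, each reachable point is reached by a control that is locally constant outside a countable compact set of Cantor–Bendixson rank at most $n$. For convex $U$ and $C=Q^N$, with the polyhedron $Q$ fixed and $N$ arbitrary, we compute the worst unavoidable rank exactly. It is unbounded if $Q$ has an obtuse dihedral angle. Otherwise it equals $\kappa-1$, where $\kappa$ is the largest dimension of an indecomposable orthogonal factor of $Q$. All problems of this family have optimal controls of bounded variation if and only if $Q$ is a rectangular box, and left continuous ones if and only if $Q$ has no obtuse angle. The lower bounds hold with linear costs and polytopic control sets.

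## 1. Introduction and Problem Formulation

We study the Mayer problem $(P)$ of minimizing $\varphi(x(T))$ over the measurable controls and the trajectories of

$$
\dot x(t)\in-N(x(t);C)+u(t),\quad u(t)\in U\ \text{ a.e. on }[0,T],\qquad x(0)=x_0\in C. \tag{1.1}
$$

Here $N(x;C)$ is the normal cone to the convex polyhedron

$$
C=\{x\in\mathbb R^n\mid \langle a_j,x\rangle\le c_j,\ j=1,\dots,s\}. \tag{1.2}
$$

Colombo, Mordukhovich and Nguyen [10] treat this problem with a general perturbation $g(x,u)$ in place of $u$, and both of their examples have the form (1.1). Their discrete approximation theorem and their necessary conditions [10, Theorems 3.1 and 7.1] require a reference control of bounded variation. The same requirement appears in the recent extension [13, Theorem 3.2]. The maximum principles of [2, 14] avoid it, under other assumptions, but they do not describe the discontinuities of optimal controls.

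Since bounded variation is a hypothesis on the unknown solution, we ask: *how discontinuous must the most regular optimal control be, and which feature of the polyhedron decides this?* If $C$ were an ordinary state constraint and $U$ were convex, a constant control would always suffice. For convex $U$, any complexity is therefore due to the normal cone.

We measure complexity by the *rank* of a control. Rank 0 means finitely many switchings. Rank 1 allows finitely many accumulation points of switchings, as in Fuller's phenomenon [20]. Rank 2 allows those points to accumulate in turn, and so on.

Our first result, Theorem 3.1, says that rank $n$ suffices for every polyhedron and every compact $U$, with no convexity of $U$, constraint qualification or genericity. The order of growth in $n$ cannot be improved (Corollary 6.3).

Our main result concerns convex $U$ and the powers $C=Q^N$ of a fixed polyhedron. These describe $N$ noninteracting particles in $Q$ whose controls are jointly constrained. Theorems 4.1 and 6.1 give the following complete answer, in which $\kappa(Q)$ is the largest dimension of an indecomposable orthogonal factor of $Q$.

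| Polyhedron $Q$ | Worst unavoidable rank | Optimal controls that always exist |
|---|---|---|
| a box | $0$ | at most $2\dim C$ switchings |
| no obtuse angle, not a box | $\kappa(Q)-1\ge1$ | left continuous; right limits may fail |
| some obtuse angle | unbounded | finite rank; left limits may fail |

The upper bounds hold for each individual polyhedron. Their sharpness is asserted for the family of powers.

To our knowledge, neither the general bound nor this classification has appeared before. The closest results concern other dynamics. Boarotto and Sigalotti [4] bound the iterated accumulation of switchings for time-optimal controls of generic smooth single-input systems. Liang and Hasenbein [19] study spiral optimal paths in a variational problem with oblique reflection in the octant. Finitely many switchings suffice for constant-rate systems in open convex sets [1]. Nested accumulations in uncontrolled piecewise constant flows were constructed by Asarin and Maler [3] and analyzed by Bournez [5], whose use of a local dimension is related to our induction in Section 3. Nonobtuse polyhedra are already known to be distinguished in the theory of sweeping processes: see Krejčí and Recupero [18] on discontinuous inputs, and Brokate and Christof [7] on directional differentiability.

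Section 2 fixes the terminology. Sections 3 and 4 prove the upper bounds. Section 5 constructs a system of linear inequalities that forces chattering of prescribed rank. Section 6 embeds this system into $(P)$ and completes the classification, and Section 7 gives examples. We write $r^\pm=\max\{\pm r,0\}$, and inequalities between vectors are componentwise.

## 2. Standing Assumptions and Basic Notions

The following assumptions are in force throughout.

**(H1)** The polyhedron (1.2) has nonempty interior and is not the whole space. The $a_j$ are unit vectors, and no inequality is redundant. The same is assumed of $Q$.

**(H2)** The set $U$ is nonempty and compact, and $\varphi$ is continuous.

Fix $M>0$ with $\|u\|\le M$ on $U$, and let $I(x)$ be the set of indices active at $x\in C$. We use standard facts about maximal monotone evolutions [6]. Every bounded measurable control generates a unique Lipschitz trajectory, and trajectories with the same initial point satisfy

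$$
\|\dot x\|\le\|u\|\ \text{ a.e.},\qquad \|x(t)-\tilde x(t)\|\le\int_0^t\|u-\tilde u\|\,d\tau. \tag{2.1}
$$

If $U$ is convex, then $(P)$ has an optimal control [15].

We call $f(t)=x_0+\int_0^tu\,d\tau$ the *input*. Suppose that the active normals are linearly independent at each point (LICQ). Then a Lipschitz curve in $C$ is the trajectory if and only if

$$
x(t)=f(t)-\sum_jy_j(t)a_j, \tag{2.2}
$$

where each multiplier $y_j$ is Lipschitz, nondecreasing, zero at $t=0$, and constant on every interval where $j$ is inactive. For $C=[0,\infty)$ this gives Skorokhod's formula

$$
x(t)=f(t)+y(t),\qquad y(t)=\max_{\tau\le t}f(\tau)^-. \tag{2.3}
$$

**Definition 2.1.** The *switching set* $\Sigma(u)$ consists of the two endpoints of the time interval and of all times having no neighborhood on which $u$ is a.e. constant. For a compact set $\Sigma$, put $\Sigma^{(0)}=\Sigma$ and let $\Sigma^{(k+1)}$ be the set of accumulation points of $\Sigma^{(k)}$. The *rank* of $u$ is the least $r\ge0$ with $\Sigma(u)^{(r+1)}=\emptyset$, and it is $\infty$ if there is no such $r$.

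A control of finite rank has a countable switching set. Passing to accumulation points commutes with finite unions. Hence rank at most $r$ is preserved by finite concatenation, as well as by affine changes of time.

Two facets $i,j$ are *adjacent* if they meet in a nonempty face of dimension $n-2$. Their dihedral angle is *acute*, *right* or *obtuse* according as $\langle a_i,a_j\rangle$ is negative, zero or positive. A polyhedron with no obtuse dihedral angle is *nonobtuse*.

The *graph* of $C$ joins two distinct indices, adjacent or not, whenever $\langle a_i,a_j\rangle\ne0$. The normals in different connected components span mutually orthogonal subspaces. Thus $C$ is the orthogonal product of polyhedra in these subspaces and of a linear space. Let $\kappa(C)$ be the largest dimension of a subspace spanned by one component. Then $\kappa(Q^N)=\kappa(Q)$. Moreover, $\kappa(C)=1$ exactly when $C$ is a *box*, that is, a product of possibly unbounded intervals in orthonormal coordinates.

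**Definition 2.2.** Let $\mathcal P(Q)$ be the family of all problems $(P)$ with convex $U$ and with $C=Q^N$ for some $N\ge1$. The *chattering rank* $\rho(Q)$ is the least $r$ such that every problem in $\mathcal P(Q)$ has an optimal control of rank at most $r$. If there is no such $r$, then $\rho(Q)=\infty$.

## 3. Controls of Finite Rank over Arbitrary Polyhedra

The result of this section concerns reachability, so it also covers problems with endpoint constraints. The main point is that infinitely many short excursions from a face can be traded for finitely many rescaled ones.

**Theorem 3.1.** *Every point reachable by (1.1) at time $T$ is reachable at time $T$ by a control of rank at most $n$. If $U$ is convex, rank at most $n-1$ suffices. In particular, whenever $(P)$ has an optimal control, it has one obeying these bounds.*

**Proof.** Put $\nu(x)=\dim\operatorname{span}\{a_j\mid j\in I(x)\}$. Call a trajectory on $[\alpha,\beta]$ *$r$-replaceable* if some control of rank at most $r$ steers $x(\alpha)$ to $x(\beta)$ in time $\beta-\alpha$. Let $r_k=(k-1)^+$ if $U$ is convex, and $r_k=k$ otherwise. We prove two statements by induction on $k\ge0$.

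- $(\mathrm E_k)$ A trajectory with $\nu(x(t))<k$ on $(\alpha,\beta)$ is $r_k$-replaceable.
- $(\mathrm F_k)$ A trajectory with $\nu(x(t))\le k$ on $[\alpha,\beta]$ is $r_k$-replaceable.

Statement $(\mathrm E_0)$ is vacuous, and $(\mathrm F_n)$ is the theorem.

**Step 1:** *$(\mathrm F_{k-1})$ implies $(\mathrm E_k)$.* If $k=1$ and $U$ is convex, then $\dot x=u$ a.e. The mean value of $u$ generates the segment from $x(\alpha)$ to $x(\beta)$, and we are done.

In the other cases $r_k=r_{k-1}+1$. Divide $(\alpha,\beta)$ by a two-sided sequence of times accumulating only at $\alpha$ and $\beta$, and apply $(\mathrm F_{k-1})$ on each piece. The resulting curve is $M$-Lipschitz and agrees with $x$ at the division times. It therefore extends to a trajectory with the required endpoints. Its control $\tilde u$ satisfies $\Sigma(\tilde u)^{(r_k)}\subset\{\alpha,\beta\}$, and so has rank at most $r_k$.

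**Step 2:** *Localization of $(\mathrm F_k)$.* Assume $(\mathrm E_k)$, and take a trajectory with $\nu\le k$. By compactness and concatenation, it suffices to find, for every time $t_0$, a neighborhood on each compact subinterval of which the trajectory is $r_k$-replaceable. Put $\bar x=x(t_0)$. If $\nu(\bar x)<k$, then $\nu<k$ nearby and $(\mathrm E_k)$ applies. Suppose that $\nu(\bar x)=k$, and let

$$
K=\{x\mid\langle a_j,x\rangle\le c_j,\ j\in I(\bar x)\},\qquad L=\{a_j\mid j\in I(\bar x)\}^\perp .
$$

Choose $R>0$ so that all other inequalities are strict in the ball of radius $R$ about $\bar x$. From now on let $[\alpha,\beta]$ be a subinterval of $\{|t-t_0|<R/(3M)\}$. Any trajectory of duration at most $\beta-\alpha$ that starts on $x([\alpha,\beta])$ stays in this ball. For such trajectories the dynamics over $C$ and over $K$ coincide.

For $t\in[\alpha,\beta]$ we have $I(x(t))\subset I(\bar x)$, so $\nu(x(t))=k$ if and only if $x(t)\in\bar x+L$. Let $Z$ be the closed set of these times. Statement $(\mathrm E_k)$ covers the case $Z=\emptyset$, and it also covers the intervals $[\alpha,\min Z]$ and $[\max Z,\beta]$. We may thus assume that $\alpha<\beta$ both belong to $Z$.

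**Step 3:** *Convexity of the mean velocities along the face.* Let $V$ be the set of $v\in L$ such that some control of rank at most $r_k$ steers $p\in\bar x+L$ to $p+hv$ in time $h>0$ over $K$. The set $K$ is invariant under translations by $L$ and under dilations centered on $\bar x+L$. Hence $V$ does not depend on $p$ or $h$. Concatenation then shows that $V$ is convex.

For a.e. $t\in Z$ we have $\dot x(t)\in L$, because each function $\langle a_j,x(\cdot)\rangle$ with $j\in I(\bar x)$ is maximal at $t$. Also $u(t)-\dot x(t)\in N(x(t);K)$, and this cone is the same at all points of $\bar x+L$. The constant control $u(t)$ therefore produces motion along $\bar x+L$ with velocity $\dot x(t)$. Thus $\dot x(t)\in V$. On each component of $[\alpha,\beta]\setminus Z$, the mean of $\dot x$ belongs to $V$ by $(\mathrm E_k)$.

Consequently $(x(\beta)-x(\alpha))/(\beta-\alpha)$ is the mean of a bounded measurable function with values in $V$. In finite dimensions such a mean belongs to the convex set $V$, even if $V$ is not closed. Indeed, otherwise the mean is a relative boundary point of $\overline V$. A supporting hyperplane there contains almost all values of the function, and induction on the dimension gives a contradiction. Hence the trajectory is $r_k$-replaceable on $[\alpha,\beta]$. $\square$

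The theorem applies equally to continuous perturbations $g(u)$, upon replacing $U$ by $g(U)$. We make no such claim for perturbations that depend on $x$.

## 4. Exact Discretization over Nonobtuse Polyhedra

Over a nonobtuse polyhedron, we average a given control on a countable mesh adapted to its trajectory, and we show that the terminal point does not move.

**Theorem 4.1.** *Let $C$ be nonobtuse and let $U$ be convex. Every point reachable at time $T$ is reachable at time $T$ by a control that has rank at most $\kappa(C)-1$ and is constant on a left neighborhood of each $t\in(0,T]$. If $C$ is a box, at most $2n$ switchings in $(0,T)$ are needed.*

The proof uses three lemmas. The first two are essentially known, and we prove them for completeness. Lemma 4.2 goes back to Coxeter [12]. Lemma 4.3(i) is a least element property of the kind found in [11] and in the theory of the Harrison–Reiman reflection map [16]. For Lemma 4.3(ii), compare [18].

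**Lemma 4.2.** *Let $C$ be nonobtuse. Then:*

**(i)** *$\langle a_i,a_j\rangle\le0$ for all $i\ne j$.*

**(ii)** *LICQ holds at every point of $C$.*

**(iii)** *At some point of $C$ exactly $\kappa(C)$ indices are active, and they form a connected subgraph.*

**Proof.** (i) The facet $i$ is cut out of its hyperplane by the inequalities of the adjacent facets. Take $x$ on the facet $j$ but not on the facet $i$. Its projection $x+\lambda a_i$, $\lambda>0$, onto the $i$th hyperplane satisfies those inequalities, since $C$ is nonobtuse. The projection therefore belongs to $C$, and the $j$th inequality gives $\lambda\langle a_i,a_j\rangle\le0$.

(ii) If $\sum e_ja_j=0$, then $p=\sum e_j^+a_j=\sum e_j^-a_j$ satisfies $\|p\|^2\le0$ by (i). Hence every dependent family contains a nonempty subfamily $S$ with $\sum_{j\in S}\lambda_ja_j=0$ and all $\lambda_j>0$. The function

$$
\sum_{j\in S}\lambda_j\big(c_j-\langle a_j,x\rangle\big) \tag{4.1}
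$$

is constant, and it is positive at interior points. So the indices in $S$ cannot all be active.

(iii) Taking the inner product of $\sum_S\lambda_ja_j=0$ with $a_i$, $i\notin S$, shows that no edge leaves $S$. Thus every proper subset of a connected component is linearly independent.

Take a component $J$ whose span has dimension $\kappa(C)$. If it is independent, put $J'=J$. Otherwise obtain $J'$ by deleting a leaf of a spanning tree of $J$. In both cases $J'$ is connected and indexes a basis of the span. Translate an interior point of $C$ along this span so that equality holds for all indices in $J'$. The inequalities outside $J$ stay strict. So does the deleted one, if any, by (4.1) with $S=J$. $\square$

By (i), orthogonal factors and products of nonobtuse polyhedra are nonobtuse. Let $\Pi$ be the metric projection onto $C$. By (ii), there is a unique $Y(v)\ge0$, supported on $I(\Pi v)$, with $v-\Pi v=\sum_jY_j(v)a_j$.

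**Lemma 4.3.** *Let $C$ be nonobtuse. Then:*

**(i)** *If $Y'\ge0$ and $v-\sum_jY'_ja_j\in C$, then $Y(v)\le Y'$.*

**(ii)** *The trajectory from $x_0$ with a constant control $u$ is $t\mapsto\Pi(x_0+tu)$.*

**Proof.** Put $x'=v-\sum Y'_ja_j$, $e=Y(v)-Y'$ and $p=\sum e_j^+a_j$. The indices with $e_j>0$ are active at $\Pi v$. Therefore

$$
0\ge\langle p,x'-\Pi v\rangle=\|p\|^2-\Big\langle p,\sum_j e_j^-a_j\Big\rangle\ge\|p\|^2 .
$$

LICQ gives $e^+=0$, which is (i).

By (i), each $Y_j$ is a finite convex function. Hence $y_j(t)=Y_j(x_0+tu)$ is convex, nonnegative and zero at $t=0$. It is thus Lipschitz and nondecreasing on $[0,T]$. It vanishes whenever $j$ is inactive at $\Pi(x_0+tu)$, so (2.2) gives (ii). $\square$

**Lemma 4.4.** *Let $C$ be nonobtuse, and let a bounded control $u$ generate a trajectory with $I(x(t))\subset I(x(\beta))$ for all $t\in(\alpha,\beta]$. Take finitely or countably many disjoint open subintervals covering $[\alpha,\beta]$ up to a null set, and replace $u$ by its mean on each of them. The resulting control $\tilde u$ steers $x(\alpha)$ to $x(\beta)$.*

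**Proof.** Normalize the multipliers of $x$ by $y(\alpha)=0$. First consider a finite partition $\alpha=t_0<\dots<t_m=\beta$, and let $\tilde x$ be the new trajectory. Put

$$
v_i=\tilde x(t_i)+\int_{t_i}^{t_{i+1}}u\,dt,\qquad \tilde y^0=0,\qquad \tilde y^{i+1}=\tilde y^i+Y(v_i).
$$

By Lemma 4.3(ii), $\tilde x(t_{i+1})=\Pi v_i$, and so

$$
\tilde x(t_i)=x(\alpha)+\int_\alpha^{t_i}u\,dt-\sum_j\tilde y^i_ja_j .
$$

Suppose that $\tilde y^i\le y(t_i)$. Then $Y'=y(t_{i+1})-\tilde y^i$ is nonnegative, and $v_i-\sum Y'_ja_j=x(t_{i+1})\in C$. Lemma 4.3(i) gives $\tilde y^{i+1}\le y(t_{i+1})$. By induction, $\tilde y^m\le y(\beta)$.

By assumption, $y(\beta)$ is supported on $I(x(\beta))$. This means that $y(\beta)=Y(v)$ for $v=x(\alpha)+\int_\alpha^\beta u\,dt$. Lemma 4.3(i) now gives the opposite inequality $y(\beta)\le\tilde y^m$. Hence $\tilde x(\beta)=x(\beta)$.

In the countable case, average $u$ on the finite partition formed by the endpoints of the first $m$ intervals. These controls converge to $\tilde u$ in $L^1$, and (2.1) completes the proof. $\square$

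**Proof of Theorem 4.1.** Let $u$ generate $x$. Decompose $C$ as in Section 2 into a linear space and factors of dimension at most $\kappa=\kappa(C)$. Each component of $x$ is a trajectory over its factor, driven by the corresponding component of $u$.

**Step 1:** *A mesh for one factor.* Let $I(t)$ be the set of indices of this factor that are active at time $t$. For $t>0$ define

$$
\pi(t)=\max\big(\{0\}\cup\{\tau\le t\mid I(\tau)\not\subset I(t)\}\big).
$$

The set on the right is closed. We have $\pi(t)<t$, because inactive indices stay inactive nearby. Lemma 4.4 applies on $[\pi(t),t]$.

Starting from $T$, iterate $\pi$ transfinitely, taking infima at limit stages. A strictly decreasing transfinite sequence of reals is countable, so the iteration ends at $0$. The times obtained form a countable compact set $\Delta$. Its complementary intervals are $(\pi(t),t)$ for $t\in\Delta\setminus\{0\}$. In particular, $\Delta$ accumulates at a point only from the right.

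**Step 2:** *The rank of the mesh.* We claim that

$$
|I(t)|\ge k+1\quad\text{for }t\in\Delta^{(k)},\ \text{ provided that }k\ge1\text{ or }0<t<T. \tag{4.2}
$$

A positive value of $\pi$ has an active index by definition, and so does a limit of such values. This proves the case $k=0$.

Let $k\ge1$ and $t\in\Delta^{(k)}$. Choose $t'\in\Delta^{(k-1)}\cap(t,T)$ so close to $t$ that $I(\tau)\subset I(t)$ on $[t,t']$. Since $\Delta$ meets $(t,t')$, we have $\pi(t')>t$. Thus $I(t)$ contains $I(t')$, and it also contains an index of $I(\pi(t'))\setminus I(t')$. This proves (4.2) by induction. LICQ gives $|I(t)|\le\kappa$, and hence $\Delta^{(\kappa)}=\emptyset$.

**Step 3:** *Averaging.* Let $\Sigma$ be the union of the meshes of all the factors. It is countable and compact, it accumulates only from the right, and $\Sigma^{(\kappa)}=\emptyset$. For each complementary interval $(\alpha,\beta)$, let $\tilde u$ on $(\alpha,\beta]$ be the mean of $u$ over that interval. This control has the stated regularity, and it takes values in $U$ by convexity.

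Fix a factor with mesh $\Delta$. By Lemma 4.4, on each complementary interval of $\Delta$ the new control joins the old endpoint values in this factor. These arcs, together with the old values on $\Delta$, form an $M$-Lipschitz curve. It solves the inclusion a.e. because $\Delta$ is countable. By uniqueness it is the new trajectory in this factor, so its terminal point is unchanged. The same holds in the linear factor, since $\int_0^T\tilde u=\int_0^Tu$.

**Step 4:** *Boxes.* Here we use the familiar erasure of memory by scalar hysteresis operators [8]. For each coordinate, let $t_1$ be the last time at which it lies at an endpoint of its interval, with $t_1=0$ if there is none. Put $t_2=\pi(t_1)$, with the convention $\pi(0)=0$. Average $u$ on the partition formed by these times, of which there are at most $2n$.

For a given coordinate, Lemma 4.4 applies on $[t_2,t_1]$ and on $[t_1,T]$. This settles the case $t_2=0$. If $t_2>0$, the old coordinate passes from one endpoint at $t_2$, say the lower one, to the other at $t_1$. The new coordinate is not below the lower endpoint at $t_2$, and scalar trajectories with the same control do not cross. It is therefore at the upper endpoint at $t_1$, and it has the old value at $T$. $\square$

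## 5. Linear Inequalities That Force Chattering

Fix $d\ge2$. We consider Lipschitz paths

$$
w=(\xi_1,\dots,\xi_d,\ \eta_1,\dots,\eta_d,\ A_2,\dots,A_d,\ B_2,\dots,B_d)
$$

on $[0,1]$, and we put $\sigma_k=\xi_1+\dots+\xi_k$. The *velocity constraints* are

$$
\|\dot w\|_\infty\le\Lambda,\qquad \dot\eta\ge0,\qquad \dot B_k\le\dot\eta_k,\qquad \dot A_k\le\dot\eta_i\quad(1\le i<k\le d), \tag{5.1}
$$

imposed a.e. They confine $\dot w$ to a polytope. The *position constraints* are the $4d-2$ inequalities

$$
\xi\ge0,\qquad \sigma_d(t)\ge t/2,\qquad \sigma_k\le(d+1)A_k,\quad A_k\le2B_k,\quad B_k\le2\sigma_k\quad(2\le k\le d). \tag{5.2}
$$

They imply that $\sigma_k$, $A_k$ and $B_k$ are nonnegative and have the same zeros.

We first show that these constraints are compatible with complementarity between $\xi$ and $\dot\eta$.

**Lemma 5.1.** *For a suitable $\Lambda$, there is a path $w^*$ with $w^*(0)=0$ that satisfies (5.1), (5.2), and $\xi_i\dot\eta_i=0$ a.e. for all $i$.*

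**Proof.** We build the path in reverse, at first without $\eta$. Say that $\xi_k,A_k,B_k$ have level $k$, with only $\xi_1$ at level 1. Let $p_k$ be the point at which the variables of level $k$ equal 1 and those of lower levels vanish. We construct a curve $\gamma_k$ from $p_k$ to $0$, in the variables of levels at most $k$, with these properties:

- it has finite length and consists of countably many segments and countably many limit points;
- along it, $\xi_i\ge0$ and $\sigma_k\le(k+1)/2$, and the last three inequalities of (5.2) hold at levels $2,\dots,k$;
- $A_j$ decreases only on segments where $\sigma_{j-1}=0$, and $B_j$ decreases only on segments where $\xi_j=0$.

Let $\gamma_1$ be a segment. Given $\gamma_{k-1}$, pass from $p_k$ to $p_k/2$ by the following cycle.

1. Decrease $A_k$ from $1$ to $1/2$.
2. Along one segment, move the lower levels from $0$ to $p_{k-1}$ and decrease $\xi_k$ from $1$ to $0$.
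3. Decrease $B_k$ from $1$ to $1/2$.
4. Increase $\xi_k$ from $0$ to $1/2$.
5. Return the lower levels to $0$ along $\gamma_{k-1}$.

Throughout the cycle, $A_k,B_k\in[1/2,1]$ and $\sigma_k\in[1/2,(k+1)/2]$. This gives the inequalities at level $k$. The remaining properties follow from the construction and the induction hypothesis. Define $\gamma_k$ by concatenating the copies of this cycle scaled by $2^{-m}$, $m=0,1,\dots$.

Let $\Lambda$ be the length of $\gamma_d$, and traverse $\gamma_d$ backward on $[0,1]$ with speed $\Lambda$. The $m$th copy occupies $[2^{-m-1},2^{-m}]$, where $\sigma_d\ge2^{-m-1}\ge t/2$. Finally, let $\eta_i(0)=0$, and put $\dot\eta_i=\Lambda$ where $\xi_i=0$ and $\dot\eta_i=0$ elsewhere. The third property gives (5.1). $\square$

We keep this value of $\Lambda$. The next lemma shows that a weakened form of complementarity already forces rank $d-1$. The weakening is what allows us to use acute angles.

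**Lemma 5.2.** *Let $G$ be a symmetric $d\times d$ matrix with nonpositive off-diagonal entries, such that for every $k\ge2$ there is $i<k$ with $G_{ki}<0$. Let $w$ satisfy (5.1), (5.2) and $\sigma_d(0)=0$. Let $y\colon[0,1]\to\mathbb R^d$ be continuous, and put*

$$
\delta=\eta-y,\qquad z=\xi-G\delta .
$$

*Assume that $\delta\ge0$, that $\delta(1)=0$, and that $y_i$ is constant on every interval where $z_i>0$. Then $0\in\Sigma(\dot\xi)^{(d-1)}$, and $\xi$ has no right derivative at $0$.*

**Proof.** Call $i$ *locked* at $t$ if $\delta_i(t)=0<z_i(t)$. We start with two observations.

**(a)** If $\delta_i(t)=0$ and $z_i>0$ on $(t',t]$, then $\delta_i=0$ and $\eta_i$ is constant on $[t',t]$. Indeed, $y_i$ is constant there, so $\delta_i$ is nonnegative and nondecreasing. In particular, an index locked at $t>0$ stays locked on a left neighborhood of $t$, and $\dot\eta_i(t)=0$ if this derivative exists.

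**(b)** If $\delta_i(t)=0$, then $z_i(t)=\xi_i(t)+\sum_{j\ne i}|G_{ij}|\delta_j(t)$. Hence either $i$ is locked at $t$, or else $\xi_i(t)=0$ and $\delta_j(t)=0$ for all $j$ with $G_{ij}<0$.

Call $t$ a *$k$-time* if $\sigma_k(t)>0$ and $\delta_i(t)=0$ for some $i\le k$. At a $k$-time some index $i\le k$ is locked. Otherwise (b) would propagate through the connected index set $\{1,\dots,k\}$ and give $\sigma_k(t)=0$.

For a $k$-time $t$, let $\tau_k(t)$ be the last zero of $\sigma_k$ before $t$. The $k$-times form a relatively closed subset of $(\tau_k(t),t]$. By (a), this subset contains a left neighborhood of each of its points. Therefore

$$
\text{every point of }(\tau_k(t),t]\text{ is a }k\text{-time}. \tag{5.3}
$$

Put $\Sigma=\Sigma(\dot\xi)$. We show by induction that $\tau_k(t)\in\Sigma^{(k-1)}$ for every $k$-time $t$.

Let $k=1$. The nonnegative function $\xi_1$ vanishes at $\tau_1(t)$ and is positive just after it. So either $\tau_1(t)=0$, or $\xi_1$ is not affine near $\tau_1(t)$. In both cases $\tau_1(t)\in\Sigma$.

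Let $k\ge2$ and $\tau=\tau_k(t)$. The functions $A_k$ and $B_k$ vanish at $\tau$ and are positive on $(\tau,t]$. Hence there are times $t_1\in(\tau,t)$, arbitrarily close to $\tau$, at which $\dot w$ exists, (5.1) holds and $\dot A_k(t_1)>0$. At such a time $\dot\eta_i(t_1)>0$ for all $i<k$, so none of these indices is locked. By (5.3), the index $k$ is locked at $t_1$.

If $z_k$ were positive on $(\tau,t_1]$, then (a) and (5.1) would give $B_k(t_1)\le B_k(\tau)=0$, which is false. Thus $z_k$ has a last zero $t_2\in(\tau,t_1)$, and $\delta_k(t_2)=0$ by (a). By (b), $\xi_k(t_2)=0$ and $\delta_i(t_2)=0$ for some $i<k$. Since $\sigma_{k-1}(t_2)=\sigma_k(t_2)>0$, the time $t_2$ is a $(k-1)$-time.

Put $t_3=\tau_{k-1}(t_2)$, so that $t_3\ge\tau$. By (5.3), at every point of $(t_3,t_2]$ some index $i<k$ is locked. Hence $\dot A_k\le0$ a.e. there, and $A_k(t_3)\ge A_k(t_2)>0$. It follows that

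$$
\tau<t_3<t_2<t_1 .
$$

By the induction hypothesis, $t_3\in\Sigma^{(k-2)}$. Letting $t_1\downarrow\tau$ gives $\tau\in\Sigma^{(k-1)}$.

Now $1$ is a $d$-time with $\tau_d(1)=0$, which proves the first assertion. For $k=d$, the argument also produces zeros $t_2$ of $\xi_d$ and zeros $t_3$ of $\sigma_{d-1}$ that are positive and arbitrarily small. If $\xi$ had a right derivative at $0$, this would give $\sigma_d(t)=o(t)$, contrary to (5.2). $\square$

## 6. Exact Chattering Rank for the Controlled Sweeping Process

Problem $(P)$ has a free endpoint and a convex set $C$ that reflects trajectories rather than excluding them. We therefore have to enforce the hypotheses of Lemma 5.2 through the cost.

**Theorem 6.1.** *Let $Q$ satisfy (H1).*

**(i)** *If $Q$ is nonobtuse, then $\rho(Q)=\kappa(Q)-1$. If in addition $\kappa(Q)\ge2$, there is a problem in $\mathcal P(Q)$ such that every optimal control $u$ satisfies $0\in\Sigma(u)^{(\kappa(Q)-1)}$ and has no essential right limit at $0$.*

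**(ii)** *If $Q$ has an obtuse dihedral angle, then $\rho(Q)=\infty$. For every $r\ge1$ there is a problem in $\mathcal P(Q)$ such that every optimal control $u$ satisfies $T\in\Sigma(u)^{(r)}$ and has no essential left limit at $T$.*

*In these problems $T=1$, the cost is linear, $U=-U$ is a polytope with nonempty interior, and LICQ holds along all feasible trajectories.*

**Proof.** Theorem 4.1 gives $\rho(Q)\le\kappa(Q)-1$ in case (i), so it remains to construct the stated problems. We first work over model cones. For a simplicial cone $\{x\mid\langle a_i,x\rangle\le0\}$ with Gram matrix $G=(\langle a_i,a_j\rangle)$, we express both the state and the input in the coordinates $z_i=-\langle a_i,x\rangle$. Then (2.2) becomes

$$
z=f+Gy\ge0, \tag{6.1}
$$

where $y_i$ is constant on intervals on which $z_i>0$.

**Step 1:** *The model for (i).* Let $d=\kappa(Q)\ge2$. Let $K$ be the $d$-dimensional simplicial cone defined by the normals in Lemma 4.2(iii). Since they form a connected graph, they can be numbered so that $G$ satisfies the hypotheses of Lemma 5.2.

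Write the inequalities (5.2) as $\ell(t,w(t))\ge0$, where $\ell$ ranges over $4d-2$ linear forms. Given a path $w$ satisfying (5.1) and $w(0)=0$, drive $K\times[0,\infty)^{4d-2}$ by the inputs

$$
\xi-G\eta\ \text{ in }K,\qquad \ell(t,w(t))\ \text{ in the half-line indexed by }\ell .
$$

The control is an injective affine function of $\dot w$. Let $U_0$ be the image of the polytope (5.1) under this function. Then the admissible controls correspond exactly to such paths $w$.

With $\delta=\eta-y$, the state in $K$ is $z=\xi-G\delta$ by (6.1). By (2.3), the state in a half-line is $x_\ell=\ell+y_\ell$, where $y_\ell(1)$ is the largest violation of the inequality $\ell\ge0$.

**Step 2:** *An exact linear penalty.* Let $b=G^{-1}(1,\dots,1)$. The sign pattern of $G$ gives

$$
0\le\langle b^-,Gb\rangle\le-\langle b^-,Gb^-\rangle .
$$

Since $G$ is positive definite, $b\ge0$, and then $b_i\ge(Gb)_i=1$. Put $m=\max_{i,t}\xi_i(t)^-$. We claim that

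$$
\delta(t)\ge-mb\quad\text{on }[0,1]. \tag{6.2}
$$

Suppose that $\mu=\max_{i,t}(-\delta_i(t)/b_i)>m$. Let $t$ be the first time at which this maximum is attained, with index $i$. Then $t>0$, because $\delta(0)=0$. The vector $\delta(t)+\mu b$ is nonnegative and its $i$th entry vanishes. Hence $(G\delta(t))_i\le-\mu$, and so $z_i(t)\ge\mu-m>0$. Thus $y_i$ is constant and $\delta_i$ is nondecreasing near $t$. This contradicts the choice of $t$ and proves (6.2).

Now let $\Theta=1+\sum_ib_i$ and

$$
J=\sum_i\delta_i(1)+\Theta\sum_\ell y_\ell(1).
$$

Since $m\le\sum_\ell y_\ell(1)$, estimate (6.2) gives $J\ge\sum_\ell y_\ell(1)\ge0$. Moreover,

$$
J=-\langle b,z(1)\rangle+\Theta\sum_\ell x_\ell(1)+\Big[\langle b,\xi(1)\rangle-\Theta\sum_\ell\ell(1,w(1))\Big].
$$

Add one unconstrained coordinate with input $\langle b,\xi(t)\rangle-\Theta\sum_\ell\ell(t,w(t))$, and extend $U_0$ accordingly. Then $J$ is a linear function of the terminal state in

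$$
C_0=K\times[0,\infty)^{4d-2}\times\mathbb R\subset\mathbb R^{5d-1}. \tag{6.3}
$$

For the path $w^*$, complementarity and uniqueness give $y=\eta$, so $J=0$. Every optimal control therefore has $J=0$. Its path satisfies (5.2), hence $\delta\ge0$ by (6.2), and hence $\delta(1)=0$. Lemma 5.2 applies. As the $\dot\xi_i$ are components of the control, the conclusions of (i) hold over $C_0$.

**Step 3:** *The model for (ii).* Let $d=r+1$. An obtuse angle of $Q$ defines a planar cone $W$ with Gram matrix $\begin{pmatrix}1&c\\c&1\end{pmatrix}$, where $0<c<1$. This time $w$ ranges over the paths satisfying (5.1) and $w(1)=w^*(1)$, and it is fed in with time reversed.

Append to (5.2) the inequality $\sigma_d(t)\le d\Lambda t$, which $w^*$ satisfies. For each inequality $\ell\ge0$, take a half-line with input $\ell(1-t,w(1-t))$. For $i=1,\dots,d$, put

$$
f_i(t)=\xi_i(1-t),\qquad\theta_i(t)=\eta_i(1)-\eta_i(1-t),
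$$

and take a copy of $W$ with input $(f_i-\theta_i,\,-c\theta_i)$. By (6.1), its state is

$$
z_i'=f_i-\theta_i+y_i'+cy_i'',\qquad z_i''=c(y_i'-\theta_i)+y_i''. \tag{6.4}
$$

The initial point is fixed and lies in the product cone. The control is again an injective affine function of $\dot w(1-t)$, so it ranges over a polytope. Take the cost

$$
J=\sum_\ell y_\ell(1)+\sum_iy_i''(1)\ge0 .
$$

Each multiplier is a linear function of the difference between state and input. As in Step 2, one more unconstrained coordinate makes $J$ linear in the terminal state. Denote the resulting cone and control polytope again by $C_0$ and $U_0$.

For $w^*$, the multipliers are $y_i'=\theta_i$ and $y_i''=y_\ell=0$. Hence every optimal control has $J=0$. Its path satisfies (5.2) and $\sigma_d(0)=0$, and $y_i''\equiv0$. The second equation in (6.4) then gives $y_i'\ge\theta_i$. The first equation and (2.3) give

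$$
y_i'(t)=\max_{\tau\le t}\big(\theta_i(\tau)-f_i(\tau)\big)^+\le\theta_i(t),
$$

because $f_i\ge0$ and $\theta_i$ is nonnegative and nondecreasing. Thus $y_i'=\theta_i$ and $z_i'=f_i$. It follows that $\eta_i$ is constant on every interval where $\xi_i>0$.

Lemma 5.2 now applies to $w$, with $y=\eta$ and with any matrix satisfying its hypotheses. Reversing time gives the conclusions of (ii) over $C_0$.

**Step 4:** *Passage to a power of $Q$.* Each factor of $C_0$, multiplied by a suitable linear space, is congruent to a tangent cone of $Q$. For $K$, use the point in Lemma 4.2(iii). For $W$, use a relative interior point of the face with the obtuse angle. For a half-line, use a relative interior point of a facet, and for a line, an interior point of $Q$. After adding one more interior factor, we obtain a point $\bar x$ of some power $Q^N\subset\mathbb R^n$ whose tangent cone is congruent to $(C_0\times\mathbb R^l)\times\mathbb R$. LICQ holds near $\bar x$.

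Extend $U_0$ by zero in the $\mathbb R^l$ directions, and let $\varphi_0$ be the linear cost already constructed. Put

$$
U=\operatorname{co}\Big[(U_0\times\{1\})\cup((-U_0)\times\{-1\})\cup([-1,1]^{n-1}\times\{0\})\Big].
$$

This polytope is symmetric and has nonempty interior. In a convex combination representing $(u,u_n)\in U$, the last two sets have total weight at most $1-u_n$. Therefore

$$
\operatorname{dist}(u,U_0)\le(1-u_n)\operatorname{diam}U .
$$

Use the cost $\varphi_0-\lambda x_n$ with $\lambda>\|\varphi_0\|\operatorname{diam}U$. By (2.1), projecting $u$ onto $U_0$ and replacing $u_n$ by $1$ strictly lowers this cost, unless $u_n=1$ a.e. So the optimal controls are exactly the previous ones with $u_n=1$ appended.

Finally, multiply $U$ and the initial point by a small positive number. Over a cone, this multiplies all trajectories by the same number. They then stay in the neighborhood of the apex where the cone, placed at $\bar x$, coincides with $Q^N$. This gives the required problems in $\mathcal P(Q)$. $\square$

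A function of bounded variation has both one-sided limits everywhere. Theorems 4.1 and 6.1 therefore yield the following characterizations.

**Corollary 6.2.** *Every problem in $\mathcal P(Q)$ has an optimal control of bounded variation if and only if $Q$ is a box. Every problem in $\mathcal P(Q)$ has a left continuous optimal control if and only if $Q$ is nonobtuse.*

The problems in Theorem 6.1 satisfy all the hypotheses of [10, Theorem 7.1] except the regularity of the optimal control. For every $Q$ other than a box, that regularity is thus a real restriction, even if one is free to choose among the optimal controls.

**Corollary 6.3.** *Let $R(n)$ be the least $r$ such that every problem $(P)$ in $\mathbb R^n$ with convex $U$ has an optimal control of rank at most $r$. Then*

$$
\lfloor (n-4)/5\rfloor\le R(n)\le n-1 .
$$

**Proof.** The upper bound is Theorem 3.1. For $r\ge1$, apply Steps 1 and 2 above to a vertex cone of the regular simplex of dimension $d=r+1$. The model (6.3) has dimension $5r+4$ and forces rank at least $r$. Unused coordinates can be added freely. $\square$

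We do not determine the exact value of $R(n)$.

## 7. Examples

**Example 7.1 (polygons and simplices).** The half-plane and the quadrant used in [10, Section 8] are boxes. Over them, every problem $(P)$ with convex $U$ has a piecewise constant optimal control.

A bounded convex polygon without obtuse angles is a rectangle or a triangle. Hence $\rho=0$ for rectangles, $\rho=1$ for acute and right triangles, and $\rho=\infty$ for all other bounded convex polygons. The regular simplex of dimension $d$ has $\rho=d-1$, so every finite value occurs.

**Example 7.2 (motion in a corridor).** The crowd motion model of [9, 17] in a corridor uses the polyhedron

$$
C=\{x\in\mathbb R^n\mid x_{i+1}-x_i\ge2R,\ i=1,\dots,n-1\},\qquad n\ge2.
$$

It is nonobtuse, and its graph is a path, so $\kappa(C)=n-1$. For the dynamics (1.1) with convex $U$, there is always a left continuous optimal control of rank at most $n-2$.

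Linear growth in $n$ occurs here without taking powers. Let $r\ge1$ and $n\ge9r+6$. Take a configuration with one block of $r+2$ touching participants, $4r+2$ separate touching pairs, and no other contacts. Its tangent cone is the product of a cone (6.3), with $d=r+1$, and a linear space. By the proof of Theorem 6.1, some linear cost and some polytope $U$ coupling the participants' controls force every optimal control to have rank at least $r$.

**Example 7.3 (convexity is needed in Theorem 4.1).** Let $C=[0,\infty)^2$, $U=\{(2,-1),(-1,2)\}$, $x_0=0$ and $T=1$. Using the two controls in turn, each for time $1/4$, steers $(1/4,1/4)$ to $(1/2,1/2)$. Concatenating the dyadically scaled copies of this arc shows that $(1/2,1/2)$ is reachable from the origin at time $1$.

By (2.3), every trajectory satisfies $x_1+x_2=t+y_1+y_2$. Any trajectory reaching $(1/2,1/2)$ at time $1$ must therefore have $y\equiv0$. A control that is constant near $t=0$ makes one multiplier positive. Hence this point cannot be reached with finitely many switchings, although $C$ is a box.

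## References

[1] R. Alur, A. Trivedi and D. Wojtczak, Optimal scheduling for constant-rate multi-mode systems, *Proc. Hybrid Systems: Computation and Control*, ACM, 2012.

[2] C. E. Arroud and G. Colombo, A maximum principle for the controlled sweeping process, *Set-Valued Var. Anal.* 26 (2018).

[3] E. Asarin and O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy, *J. Comput. System Sci.* 57 (1998).

[4] F. Boarotto and M. Sigalotti, Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 36 (2019).

[5] O. Bournez, Achilles and the tortoise climbing up the hyper-arithmetical hierarchy, *Theoret. Comput. Sci.* 210 (1999).

[6] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[7] M. Brokate and C. Christof, Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets, arXiv:2503.17740.

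[8] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*, Springer, 1996.

[9] T. H. Cao and B. S. Mordukhovich, Optimality conditions for a controlled sweeping process with applications to the crowd motion model, *Discrete Contin. Dyn. Syst. Ser. B* 22 (2017).

[10] G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimization of a perturbed sweeping process by constrained discontinuous controls, arXiv:1808.04041.

[11] R. W. Cottle and A. F. Veinott, Jr., Polyhedral sets having a least element, *Math. Program.* 3 (1972).

[12] H. S. M. Coxeter, Discrete groups generated by reflections, *Ann. of Math.* 35 (1934).

[13] Y. Dang, B. S. Mordukhovich and D. Nguyen, Optimization of a perturbed implicit sweeping process by constrained discontinuous controls, arXiv:2610.21384.

[14] M. d. R. de Pinho, M. M. A. Ferreira and G. Smirnov, A maximum principle for optimal control problems involving sweeping processes with a nonsmooth set, arXiv:2301.13620.

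[15] J. F. Edmond and L. Thibault, Relaxation of an optimal control problem involving a perturbed sweeping process, *Math. Program.* 104 (2005).

[16] J. M. Harrison and M. I. Reiman, Reflected Brownian motion on an orthant, *Ann. Probab.* 9 (1981).

[17] B. Maury and J. Venel, A discrete contact model for crowd motion, *ESAIM Math. Model. Numer. Anal.* 45 (2011).

[18] P. Krejčí and V. Recupero, Comparing BV solutions of rate independent processes, *J. Convex Anal.* 21 (2014).

[19] Z. Liang and J. J. Hasenbein, Optimal paths in large deviations of symmetric reflected Brownian motion in the octant, arXiv:1208.1971.

[20] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
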